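# Point Cloud Extension Operators by Repeated Normalization

Claude

*Autonomous unpublished manuscript*

### Abstract

*Point convolutional neural networks (PCNN) turn a function on a point cloud into a volumetric function by summing weighted Gaussians of width $\sigma$. Atzmon, Maron and Lipman proved that this extension recovers the function and the mean curvature of the sampled surface. Their theorem uses Voronoi areas on the unknown surface, sends the sampling distance $\delta$ to zero before $\sigma$, and states no rate.*

*We prove a quantitative theorem for positive weights computed from the points alone, by repeating the PCNN density normalization and averaging the iterates. It covers every $\delta$-net of every closed smooth submanifold. After sufficiently many repetitions, function values converge uniformly when $\sigma/\delta\to\infty$, and the mean curvature vector converges uniformly when $\sigma\ge C\delta\sqrt{\log(1/\delta)}$. At the latter bandwidth both errors are $O(\delta^2\log(1/\delta))$.*

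*On the sphere, no choice of points and real weights improves the order of either condition or of this rate. We also show that a single normalization is inconsistent, and that Voronoi weights need the much larger bandwidth $\sigma\gg\delta^{2/3}$ to recover curvature.*

## 1 Introduction

The PCNN framework [1] defines convolution on a point cloud $X=\{x_i\}_{i=1}^I$ through an extension operator
$$\mathcal E_{X,w}[f](x)=\sum_i w_i f(x_i)\,\Phi_\sigma(|x-x_i|),\qquad \Phi_\sigma(r)=e^{-r^2/2\sigma^2}. \tag{1}$$
Its robustness to sampling rests on Theorem 2 of [1]. There $X$ is a $\delta$-net of a compact smooth surface $S\subset\mathbb R^3$, and $2\pi\sigma^2w_i$ is the area of the geodesic Voronoi cell of $x_i$. For fixed $\sigma$ and $\delta\to0$, the operator (1) tends to an integral operator $\mathcal E_S$. If afterwards $\sigma\to0$, then $\mathcal E_S[f]$ tends to $f$ on $S$ and to zero elsewhere, while $\nabla\mathcal E_S[\mathbf 1]$ tends on $S$ to the mean curvature vector $-Hn$.

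This leaves three questions: (i) Can the weights be obtained from $X$ alone? (ii) How small can $\sigma$ be for a given $\delta$? (iii) What is the best possible accuracy? The first matters because Voronoi cells on $S$ are unavailable to the network. The practical weights of [1] are $w_i=1/\sum_{i'}\Phi_\sigma(|x_i-x_{i'}|)$, and their justification there is heuristic.

We show that these practical weights can fail, and that repeating the same normalization answers all three questions. The table summarizes what happens on arbitrary $\delta$-nets.

| Weights | Use only $X$ | Bandwidth for uniform recovery of $-Hn$ | Result |
|---|---|---|---|
| One normalization | yes | even $\mathcal E_{X,w}[\mathbf 1]\to1$ fails | Proposition 2 |
| Voronoi areas | no | $\sigma\gg\delta^{2/3}$, sharp | Theorem 3 |
| **Repeated normalization** | **yes** | $\sigma\ge C\delta\sqrt{\log(1/\delta)}$ suffices | Theorem 1 |
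| Any real weights | – | $\sigma\ge c\,\delta\sqrt{\log(1/\delta)}$ is necessary | Theorem 2 |

The main difficulty is to control the iteration uniformly in space. The Gaussian kernel has no bounded inverse, so the individual weights need not resemble areas. We instead prove a localized energy inequality for the iterates and combine it with a one-sided sampling inequality.

## 2 Previous Work

**Density normalization.** Dividing once by a kernel density estimate is standard for diffusion maps and graph Laplacians [8, 10]. Its analysis, including the recent work [7], assumes random samples from a regular density. We assume no density, separation or randomness.

**Deterministic point clouds.** Belkin, Sun and Wang [4] and Liu, Prabhakaran and Guo [14] obtain convergent Gaussian Laplacians by computing areas in estimated tangent spaces. Their bandwidth is a fractional power of $\delta$. Buet, Leonardi and Masnou [5] estimate mean curvature from a cloud equipped with masses and tangent planes. If these data have accuracy $\delta$, their discretization error is of order $\delta/\sigma^2$, or $\delta/\sigma$ after projecting onto the supplied normal spaces. Our discretization error decays like $e^{-c\sigma^2/\delta^2}$ and requires neither masses nor tangent planes. Local polynomial fitting [2, 6] can estimate curvature to higher order, but it is not an operator of the form (1). Our optimality statements concern that form only.

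**Quasi-interpolation and quadrature.** Exponentially small saturation errors for Gaussians are known on grids and their smooth images, through the work of Maz'ya and Schmidt [15]. Lanzara, Maz'ya and Schmidt [11] treat scattered nodes in Euclidean space by multiplying the Gaussians by polynomials. Positive quadrature at scattered nodes of the sphere is constructed in [16]. In these works the domain is known.

**Iterated reweighting.** The iteration we analyze is the density compensation scheme of Pipe and Menon [18] from magnetic resonance imaging. Its averaged limit is, up to scale, a maximum diversity distribution in the sense of [13]. Our contribution is the approximation theory. We are not aware of earlier uniform error bounds for this iteration on an unknown manifold.

**Tools.** Lemma 1(b) is the diagonal majorization used for multiplicative updates by Lee and Seung [12]. Lemma 2 is a standard kernel expansion [3, 8]. The localization follows the pattern of a Caccioppoli inequality, and Lemma 4 uses the oscillation method of sampling theory [9]. Squaring polynomials that vanish at the nodes, as in Theorem 2, is a classical device in cubature [19].

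## 3 Method

**Notations.** Let $S\subset\mathbb R^D$ be a compact $C^\infty$ submanifold without boundary, of dimension $1\le d<D$, with volume element $da$. Put $\mathbf H=\frac12\Delta_Sx$. For a surface in $\mathbb R^3$ this is the vector $-Hn$ of [1]. We write $\nabla$ for the ambient gradient and $\nabla_S$ for the tangential one.

A finite set $X\subset S$ is a $\delta$-net if every point of $S$ is within Euclidean distance $\delta$ of $X$. Functions are scalar, since channels are treated separately. For a finite signed measure $\nu$, let
$$K\nu(x)=\int\Phi_\sigma(|x-y|)\,d\nu(y).$$

**Goal.** We seek positive weights, determined by $X$ and $\sigma$, for which (1) is accurate at the smallest possible bandwidth. Since only the weights change, the closed-form convolution of [1] still applies.

### Extension operator

Starting from $w^0_i=1$, define
$$w_i^{t+1}=\frac{w_i^t}{\sum_{i'}w_{i'}^t\,\Phi_\sigma(|x_i-x_{i'}|)},\qquad \bar w=\frac1T\sum_{t=1}^Tw^t,\qquad \mathcal E_X^T=\mathcal E_{X,\bar w}. \tag{2}$$
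The case $T=1$ is the practical choice of [1]. Computing $\bar w$ takes $T$ multiplications by the kernel matrix, once per cloud. Neither $d$ nor $\delta$ enters the computation.

### Number of steps

Progress of the iteration is measured by
$$\tau=\frac{\log(2N)}T,\qquad N=\max_i\sum_{i'}\Phi_\sigma(|x_i-x_{i'}|)\le I.$$
Let $\mu_t$ and $\bar\mu$ be the measures on $X$ with masses $w^t$ and $\bar w$. Put $u_t=K\mu_t$ and $\bar u=K\bar\mu$, so that $\mu_{t+1}=\mu_t/u_t$. The following lemma, like all results below, is proved in Appendix A.

**Lemma 1.** *For every finite $X$ and all $t,T\ge1$:*

*(a) $\mu_t(B)\le e^2$ for every ball $B$ of radius $\sigma$.*

*(b) $\int K(\phi\mu_t)\,\phi\,d\mu_t\le\int\phi^2d\mu_t$ for every $\phi:X\to\mathbb R$.*

*(c) $\bar u\ge1-\tau$ on $X$.*

## 4 Properties

### 4.1 Invariance and equivariance

The recursion (2) uses only pairwise distances and treats all indices alike. Hence $\mathcal E_X^T$ does not depend on the order of the points and commutes with rigid motions. At fixed bandwidth it also has a limit that does not depend on the sampling.

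**Proposition 1.** *Fix $\sigma$ and a nonempty compact set $Z\subset\mathbb R^D$. There is a unique finite measure $\mu_Z\ge0$ on $Z$ with $K\mu_Z\ge1$ on $Z$ and $\int K\mu_Z\,d\mu_Z\le\mu_Z(Z)$. For $\delta$-nets of $Z$ with $\delta\to0$ and $\tau\to0$, we have $\mathcal E_X^T[f]\to K(f\mu_Z)$ uniformly on $\mathbb R^D$, for every $f\in C(Z)$.*

With $Z=X$, this shows that $\bar w$ converges as $T\to\infty$. The two inequalities are then the optimality conditions of the convex program
$$\min_{w\ge0}\ \frac12\sum_{i,i'}w_iw_{i'}\Phi_\sigma(|x_i-x_{i'}|)-\sum_iw_i.$$
Theorem 1 below therefore also holds for the solution of this program, with $\tau=0$.

### 4.2 Robustness

**Overview.** We compare $\mathcal E_X^T$ with a continuous operator that does not depend on $X$. The comparison holds for all derivatives, throughout $\mathbb R^D$, with constants independent of the cloud.

**Continuous extension operator.** As in [1], let
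$$\mathcal E_S[f](x)=(2\pi\sigma^2)^{-d/2}\int_Sf(y)\,\Phi_\sigma(|x-y|)\,da(y).$$

**Lemma 2.** *For $\sigma\le1$ and $j\ge0$, with $\nabla^\perp$ denoting the normal part of the gradient,*
$$\|\mathcal E_S[f]-f\|_{C^j(S)}\le C_j\sigma^2\|f\|_{C^{j+2}},\qquad \sup_S|\nabla^\perp\mathcal E_S[f]-f\mathbf H|\le C\sigma^2\|f\|_{C^2}.$$

Our main result transfers these properties to arbitrary nets.

**Theorem 1.** *Fix $\gamma\in[\frac12,1)$ and integers $r\ge3$, $j\ge0$. There are $c=c(d)>0$ and constants $C,\sigma_0>0$, depending only on $S,\gamma,r,j$, with the following property. For each $\sigma\le\sigma_0$ there is a smooth function $\rho$ on $S$ with $\|\rho-1\|_{C^3}\le C\sigma^2$ such that, for all $\delta>0$, all $T\ge1$ and every $\delta$-net $X$, writing*
$$\eta=e^{-c\sigma^2/\delta^2}+\tau^\gamma,$$
*we have*
$$\sigma^j\sup_{\mathbb R^D}\big|\nabla^j\big(\mathcal E_X^T[f]-\mathcal E_S[\rho f]\big)\big|\le C\|f\|_{C^r}\big(\sigma^r+\sqrt\eta\big), \tag{3}$$
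$$\sup_S\big|\mathcal E_X^T[f]-f\big|\le C\|f\|_{C^3}\big(\sigma^2+\eta\big), \tag{4}$$
$$\sup_S\big|\nabla\mathcal E_X^T[f]-\nabla_Sf-f\mathbf H\big|\le C\|f\|_{C^3}\Big(\sigma^2+\sqrt\eta+\frac\eta\sigma\Big). \tag{5}$$

The function $\rho$ is the same for all clouds. So by (3), two samplings of a smooth function have extensions that agree to any prescribed order in $\sigma$, up to the term $\sqrt\eta$.

**Corollary 1.** *Let $\sigma,\delta\to0$ along any sequence of $\delta$-nets.*

1. *If $\sigma/\delta\to\infty$ and $T/\log(2N)\to\infty$, then $\sup_{\mathbb R^D}|\mathcal E_X^T[f]-\mathcal E_S[f]|\to0$ for every $f\in C(S)$. In particular, $\mathcal E_X^T[f]$ tends to $f$ uniformly on $S$ and to zero off $S$.*
2. *If $\sigma^2\ge\frac4c\delta^2\log\frac1\delta$ and $T\ge\sigma^{-1-a}\log(2N)$ for a fixed $a>0$, then $\nabla\mathcal E_X^T[\mathbf 1]\to\mathbf H$ uniformly on $S$.*
3. *If $\sigma^2=\frac4c\delta^2\log\frac1\delta$ and $T\ge\delta^{-5}\log(2N)$, then the errors in (4) and (5) are at most $C\|f\|_{C^3}\,\delta^2\log\frac1\delta$.*

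### 4.3 Optimality

A surface has $\delta$-nets with $I\asymp\delta^{-2}$ points. For these, the two bandwidth conditions read $I\sigma^2\to\infty$ and $I\sigma^2\ge C\log I$, and the rate is $\log I/I$. All three are optimal, even if the points and weights are designed with full knowledge of $S$.

**Theorem 2.** *Let $S$ be the unit sphere in $\mathbb R^3$. For any $I$ points of $S$, any real weights and any $\sigma>0$, the operator $\mathcal E=\mathcal E_{X,w}$ satisfies*
$$\sup_S|\mathcal E[\mathbf 1]-1|\ge\tfrac12e^{-24I\sigma^2}, \tag{6}$$
$$\sup_S|\nabla\mathcal E[\mathbf 1]-\mathbf H|\ge\tfrac14\min\{1,\ \sigma^{-1}e^{-24I\sigma^2}\}, \tag{7}$$
$$\max_{f\in\{\mathbf 1,x^1,x^2,x^3\}}\sup_S|\mathcal E[f]-f|\ge c'\min\{1,\sigma^2\}. \tag{8}$$
*If $\sigma^2<\log I/(100I)$, the error in (7) is at least $\frac14$. For every $\sigma$, the errors in (7) and (8) add up to at least $c''\log I/I$. Here $c',c''>0$ are absolute constants.*

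### 4.4 Revisiting the PCNN weights

For the weights in Theorem 2 of [1], the discretization error is quadratic in $\delta/\sigma$, and no smaller. Let $\mathcal E_X^{\rm Vor}$ be (1) with $w_i=(2\pi\sigma^2)^{-d/2}\operatorname{vol}(\Omega_i)$, where $\Omega_i$ is the geodesic Voronoi cell of $x_i$.

**Theorem 3.** *For $\delta\le\sigma\le\sigma_0(S)$, every $\delta$-net and every $j\ge0$,*
$$\sigma^j\sup_{\mathbb R^D}\big|\nabla^j\big(\mathcal E_X^{\rm Vor}[f]-\mathcal E_S[f]\big)\big|\le C_j\|f\|_{C^2}\frac{\delta^2}{\sigma^2}.$$
*There is a surface in $\mathbb R^3$, flat near a point $x_0$, which for all such $\delta,\sigma$ has a $\delta$-net with*
$$\partial_1\mathcal E_X^{\rm Vor}[\mathbf 1](x_0)=\frac{\delta^2}{16\sqrt{2\pi}\,\sigma^3}\big(1+O(\delta^2/\sigma^2)\big)+O(e^{-1/\sigma^2}).$$

Thus, when $\sigma\to0$ and $\delta/\sigma\to0$, Voronoi weights recover $\mathbf H$ on all nets of all surfaces if and only if $\delta^2/\sigma^3\to0$. At the bandwidth of Corollary 1(3), their gradient can diverge.

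The practical weights of [1] can fail however fine the net is, and so can any bounded number of repetitions.

**Proposition 2.** *For $\delta\le\sigma\le\sigma_0(S)$ and $T\ge1$, there is a $\delta$-net with $I\le C^T\delta^{-d}$ and $N\le C^T(\sigma/\delta)^d$ such that $\min_S\mathcal E_X^T[\mathbf 1]<\frac12$. Here $C$ depends only on $S$.*

In particular, the number of steps must grow at least like $\log N$ in the worst case.

## 5 Conclusions

Repeating the PCNN normalization gives an extension operator that uses only the point cloud and is uniformly consistent on arbitrary nets. For surfaces, its bandwidth and accuracy have the best order available to operators of the form (1).

Our error bounds assume noise-free samples of a smooth manifold without boundary. We have not determined the best constant $c$ in Theorem 1, and we do not claim that the step counts in parts 2 and 3 of Corollary 1 are optimal. The effect of these weights on trained networks remains to be tested.

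## References

1. M. Atzmon, H. Maron, Y. Lipman. Point convolutional neural networks by extension operators. *ACM Trans. Graph.* 37, 2018. arXiv:1803.10091.
2. E. Aamari, C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. *Ann. Statist.* 47, 2019.
3. M. Belkin, P. Niyogi. Towards a theoretical foundation for Laplacian-based manifold methods. *COLT*, 2005.
4. M. Belkin, J. Sun, Y. Wang. Constructing Laplace operator from point clouds in $\mathbb R^d$. *SODA*, 2009.
5. B. Buet, G. P. Leonardi, S. Masnou. A varifold approach to surface approximation. *Arch. Ration. Mech. Anal.* 226, 2017. arXiv:1609.03625.
6. F. Cazals, M. Pouget. Estimating differential quantities using polynomial fitting of osculating jets. *Comput. Aided Geom. Design* 22, 2005.
7. X. Cheng, N. Wu. Learning manifold diffusion semigroups from graph transition matrices. arXiv:2605.25383, 2026.
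8. R. Coifman, S. Lafon. Diffusion maps. *Appl. Comput. Harmon. Anal.* 21, 2006.
9. H. Feichtinger, K. Gröchenig. Irregular sampling theorems and series expansions of band-limited functions. *J. Math. Anal. Appl.* 167, 1992.
10. M. Hein, J.-Y. Audibert, U. von Luxburg. Graph Laplacians and their convergence on random neighborhood graphs. *J. Mach. Learn. Res.* 8, 2007.
11. F. Lanzara, V. Maz'ya, G. Schmidt. Approximate approximations from scattered data. *J. Approx. Theory* 145, 2007. arXiv:math/0508241.
12. D. Lee, H. S. Seung. Algorithms for non-negative matrix factorization. *NIPS*, 2000.
13. T. Leinster, M. Meckes. Maximizing diversity in biology and beyond. *Entropy* 18, 2016.
14. Y. Liu, B. Prabhakaran, X. Guo. Point-based manifold harmonics. *IEEE Trans. Vis. Comput. Graph.* 18, 2012.
15. V. Maz'ya, G. Schmidt. On quasi-interpolation with non-uniformly distributed centers on domains and manifolds. *J. Approx. Theory* 110, 2001.
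16. H. Mhaskar, F. Narcowich, J. Ward. Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature. *Math. Comp.* 70, 2001.
17. *NIST Digital Library of Mathematical Functions*, §§10.37, 10.51.
18. J. Pipe, P. Menon. Sampling density compensation in MRI: rationale and an iterative numerical solution. *Magn. Reson. Med.* 41, 1999.
19. A. Stroud. *Approximate Calculation of Multiple Integrals*. Prentice-Hall, 1971.

## A Proofs

### A.1 The iteration and the continuous operator

**Proof of Lemma 1.** (a) On $B$ we have $u_{t-1}\ge e^{-2}\mu_{t-1}(B)$, and $\mu_t=\mu_{t-1}/u_{t-1}$.

(b) Put $\psi=\phi/u_{t-1}$. Since $2\psi(x)\psi(y)\le\psi(x)^2+\psi(y)^2$, the left side equals
$$\iint\Phi_\sigma(|x-y|)\psi(x)\psi(y)\,d\mu_{t-1}(x)\,d\mu_{t-1}(y)\le\int\psi^2u_{t-1}\,d\mu_{t-1}=\int\phi^2d\mu_t.$$

(c) We have $w_i^1\ge1/N$ and $w_i^{T+1}\le1$. Hence $\prod_{t=1}^Tu_t(x_i)=w_i^1/w_i^{T+1}\ge1/N$. The arithmetic-geometric mean inequality gives $\bar u(x_i)\ge N^{-1/T}\ge1-\tau$. ∎

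**Proof of Proposition 1.** The form $\nu\mapsto\int K\nu\,d\nu$ is strictly positive on nonzero finite signed measures, because the Gaussian has a positive Fourier transform. If $\mu$ and $\mu'$ both satisfy the two conditions, then
$$\int K(\mu-\mu')\,d(\mu-\mu')\le\mu(Z)+\mu'(Z)-\int K\mu\,d\mu'-\int K\mu'\,d\mu\le0,$$
so $\mu=\mu'$.

By Lemma 1(a), the measures $\bar\mu$ have bounded mass. By Lemma 1(b) with $\phi=1$ and convexity, $\int K\bar\mu\,d\bar\mu\le\bar\mu(Z)$. Along a weakly convergent subsequence, $K(f\bar\mu)$ converges uniformly for every $f\in C(Z)$, by equicontinuity and decay at infinity. Together with Lemma 1(c), this shows that every weak limit satisfies both conditions. Existence and convergence follow. ∎

**Proof of Lemma 2.** Work in a graph chart $\Gamma_0(p)=(p,\psi(p))$ over a tangent plane, with $\psi(0)=0$, $\nabla\psi(0)=0$ and volume density $J_0$. These charts have uniform size and uniformly bounded derivatives. Let $\zeta$ be an even cutoff with small support, equal to one near $0$. Up to a remainder of $C^j$ norm $O(\sigma^2\|f\|_\infty)$, the function $\mathcal E_S[f](\Gamma_0(p))$ equals
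$$(2\pi)^{-d/2}\int\exp\Big(-\frac12\Big|\int_0^1D\Gamma_0(p+s\sigma q)\,q\,ds\Big|^2\Big)(fJ_0)(p+\sigma q)\,\zeta(\sigma q)\,dq.$$
This expression is defined for $|\sigma|\le1$. It is even in $\sigma$, by the substitution $q\mapsto-q$, and equals $f$ at $\sigma=0$. The exponential is at most $e^{-|q|^2/2}$, so all derivatives in $(p,\sigma)$ of order at most $j+2$ are $O(\|f\|_{C^{j+2}})$. Taylor's formula in $\sigma$ gives the first bound.

The normal gradient at $p=0$ is given by the same integral with the extra factor
$$\sigma^{-2}\psi(\sigma q)=\int_0^1(1-s)\,D^2\psi(s\sigma q)[q,q]\,ds.$$
The result is again even and $C^2$ in $\sigma$. Its value at $\sigma=0$ is $\frac12f\,\Delta\psi(0)=f\mathbf H$. ∎

### A.2 Robustness of the extension operator

Constants in this section may depend on $S,\gamma,r$ and on orders of differentiation. They never depend on $X,\delta,\sigma,T$ or on the base point.

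**Proof of Theorem 1.**

*Step 1: a reference measure.* Let $M=4r$ and $Af=f-\mathcal E_S[f]|_S$, and define $\rho=\sum_{m=0}^{M-1}A^m\mathbf 1$. By Lemma 2, $\|A^m\mathbf 1\|_{C^3}\le C\sigma^{2m}$ for $m\le M$. Thus $\|\rho-1\|_{C^3}\le C\sigma^2$, and $\rho\ge\frac12$ if $\sigma_0$ is small. Moreover, $\mathcal E_S[\rho]|_S=1-A^M\mathbf 1$.

Now divide all lengths by $\sigma$. The kernel of $K$ becomes $k(x,y)=e^{-|x-y|^2/2}$, the manifold becomes $\Sigma=S/\sigma$, and $X$ becomes an $h$-net with $h=\delta/\sigma$. On $\Sigma$ put
$$d\lambda(y)=(2\pi)^{-d/2}\rho(\sigma y)\,da(y),\qquad \nu_t=\mu_t-\lambda,\qquad\bar\nu=\bar\mu-\lambda.$$
Then
$$|K\lambda-1|+|\nabla_\Sigma K\lambda|\le C\sigma^M\quad\text{on }\Sigma. \tag{9}$$
With $f_\sigma(y)=f(\sigma y)$, we also have
$$\big(\mathcal E_X^T[f]-\mathcal E_S[\rho f]\big)(\sigma x)=K(f_\sigma\bar\nu)(x). \tag{10}$$

Call a finite signed measure *tame* if its variation on every unit ball is at most $C$. By Lemma 1(a), the measures $\lambda$, $\bar\mu$, $\bar\nu$ and $\mu_t,\nu_t$ for $t\ge1$ are tame. The convolution of a tame measure with a Gaussian is bounded, as is each of its derivatives.

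*Step 2: the key estimates.* Fix a Schwartz function $\varphi$ on $\mathbb R^d$ with $0\le\hat\varphi\le1$ and $\hat\varphi=1$ on the unit ball. Choose $c_0=c_0(d)\in(0,1]$ so that
$$\int\sup_{|q|\le c_0}|\varphi(p+q)-\varphi(p)|\,dp\le\tfrac14. \tag{11}$$
Set
$$\Lambda=c_0/h,\qquad \epsilon=e^{-\Lambda^2/10}+\tau+\sigma^M,\qquad c=c_0^2/20.$$
Since $\frac12\le\gamma<1$, we have $\epsilon^\gamma\le\eta+\sigma^{2r}$. We claim that
$$\sup_{\mathbb R^D}|\partial^\alpha K\bar\nu|\le C_\alpha\,\epsilon^{\gamma/2}\quad\text{for every }\alpha, \tag{12}$$
$$\sup_\Sigma\big(|K\bar\nu|+|\nabla_\Sigma K\bar\nu|\big)\le C\epsilon^\gamma. \tag{13}$$
Both left sides are bounded by tameness. We may therefore assume that $\epsilon$ is below a small constant. In particular, $\Lambda\ge1$ and $h\le1$.

*Step 3: localization.* Put
$$\kappa=\min\Big\{\frac1{4M},\frac{1-\gamma}{7D}\Big\},\qquad n=\lceil1/\kappa\rceil,\qquad L=\epsilon^{-\kappa},\qquad R=L^2.$$
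We may assume that $L$ exceeds any fixed constant. Also $n\ge14D$, and
$$L\le\sigma^{-1/4},\qquad L^{-n}\le\epsilon,\qquad L^{7D}\epsilon\le\epsilon^\gamma. \tag{14}$$

Take any point of $\Sigma$ as the origin. Write $x=(p,z)$ with $p$ tangent and $z$ normal, and define
$$g(x)=(1+|x|^2/L^2)^{-n}.$$
Every tame $\nu$ satisfies
$$\int g^2d|\nu|\le CL^D,\qquad\int_{|x|\ge R/2}g^2d|\nu|\le CL^{2D-4n}\le C\epsilon. \tag{15}$$

Let $G(x)=(2/\pi)^{D/4}e^{-|x|^2}$ and $V\nu=G*\nu$. We use $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb R^D)$. Since $G*G(x)=e^{-|x|^2/2}$,
$$K\nu=G*V\nu,\qquad\int K\nu\,d\nu'=\langle V\nu,V\nu'\rangle. \tag{16}$$
Put $v_t=gV\nu_t$ and $\bar v=gV\bar\nu$.

As $\sigma R\le\sqrt\sigma$, the set $\Sigma\cap B(0,3R)$ lies in a graph $\Gamma(p)=(p,\Psi(p))$, $|p|\le3R$. Here $\Psi(p)=\psi(\sigma p)/\sigma$, with $\psi$ as in Lemma 2. We have $|\nabla\Psi|\le C\sigma R$, and $|\partial^\alpha\Psi|\le C_\alpha\sigma^{|\alpha|-1}$ for $|\alpha|\ge2$. By (14),
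$$|\partial^\alpha\Psi|\le C_\alpha L^{-|\alpha|}\qquad(|\alpha|\ge1). \tag{17}$$

Let $J(p)$ be the density of $\lambda$ in this chart. It is bounded below, and it is a function of $\sigma p$ with bounded derivatives. Let $0\le\chi\le1$ be a smooth cutoff supported in the unit ball and equal to one on the ball of radius $\frac12$. Define
$$a(p)=\chi(p/R)\,g(\Gamma(p))^2J(p),\qquad F(p)=a(p)\big(\bar u(\Gamma(p))-1\big),$$
both extended by zero to $\mathbb R^d$. By (15),
$$\int F\,dp=\int g^2(\bar u-1)\,d\lambda+O(\epsilon).$$
Lemma 3 below therefore gives $\frac12\|\bar v\|^2+\int F\le CL^D\epsilon$. Lemma 4 gives $\int F\ge\frac12\|F\|_{L^1}-CL^{6D}\epsilon$. Hence
$$\|\bar v\|^2+\|F\|_{L^1}\le CL^{6D}\epsilon. \tag{18}$$

*Step 4: proof of (12) and (13).* If $|x|\le L$, then $1/g(y)\le C(1+|x-y|)^{2n}$. By (16) and Cauchy–Schwarz,
$$|\partial^\alpha K\bar\nu(x)|=\Big|\int\partial^\alpha G(x-y)\frac{\bar v(y)}{g(y)}\,dy\Big|\le C_\alpha\|\bar v\|\le C_\alpha\epsilon^{\gamma/2}.$$
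The origin was an arbitrary point of $\Sigma$, so this covers all $x$ within distance $L$ of $\Sigma$. At the remaining points, tameness gives the bound $C_\alpha e^{-L^2/4}\le C_\alpha\epsilon$. This proves (12).

Next, use Fourier inversion, (18), and (21) below with $s=L$:
$$|F(0)|+|\nabla F(0)|\le CL^{d+1}\|F\|_{L^1}+C\int_{|\xi|\ge L}|\xi||\hat F|\,d\xi\le CL^{7D}\epsilon\le C\epsilon^\gamma.$$
Since $a(0)$ is bounded below and $|\nabla a(0)|\le C$, the same bound holds for $|\bar u(0)-1|+|\nabla_\Sigma\bar u(0)|$. Together with (9), this proves (13).

*Step 5: proof of (3).* Let $\theta=\sqrt\eta+\sigma^r$, so that $\epsilon^{\gamma/2}\le\theta$. For a polynomial $P$, the function $P(y-x)k(x,y)$ is a linear combination of $x$-derivatives of $k$. If the degree and coefficients of $P$ are bounded, (12) gives
$$\Big|\int P(y-x)\,k(x,y)\,d\bar\nu(y)\Big|\le C\theta. \tag{19}$$
Extend $f$ to $\mathbb R^D$ with comparable $C^r$ norm. Differentiate (10) $j$ times, and expand $f_\sigma$ about $x$ to degree $r-1$. The polynomial part is controlled by (19). The remainder is at most $C\|f\|_{C^r}\sigma^r|y-x|^r$, and contributes at most $C\|f\|_{C^r}\sigma^r$ by tameness. This proves (3).

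*Step 6: proof of (4) and (5).* Let $\|f\|_{C^3}=1$. Take the evaluation point as the origin, with coordinates $y=(p,z)$ as before. Write $f_\sigma(y)=f(0)+\sigma P(y)+O(\sigma^3|y|^3)$, where $P$ is quadratic with bounded coefficients. By (19),
$$\partial^\alpha K(f_\sigma\bar\nu)(0)=f(0)\,\partial^\alpha K\bar\nu(0)+O(\sigma\theta+\sigma^3),\qquad|\alpha|\le1.$$
By (13), the value and the tangential gradient of $K\bar\nu$ at $0$ are $O(\eta+\sigma^6)$. Its normal gradient is $\int z\,k(0,y)\,d\bar\nu(y)$. On $\Sigma$ we have
$$z=\sigma Q(p)+O(\sigma^3|y|^4),$$
where $Q$ is a vector-valued cubic polynomial with bounded coefficients. Inside the graph chart this is Taylor's formula for $\psi$. Outside it $\sigma|y|$ is bounded below, so the error term dominates $z$ and each Taylor term. By (19), the normal gradient is $O(\sigma\theta+\sigma^3)$.

Thus $K(f_\sigma\bar\nu)$ and its gradient are $O(\eta+\sigma\sqrt\eta+\sigma^3)$ on $\Sigma$. Returning to the original scale divides the gradient by $\sigma$. By Lemma 2 and the bound on $\rho-1$, on $S$ we have
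$$\mathcal E_S[\rho f]=f+O(\sigma^2),\qquad\nabla\mathcal E_S[\rho f]=\nabla_Sf+f\mathbf H+O(\sigma^2).$$
Now (10) gives (5). It also gives (4), since $\sigma\sqrt\eta\le\sigma^2+\eta$. ∎

The next three lemmas use the notation and the smallness assumptions of Steps 1–3.

**Lemma 3.** $\ \frac12\|\bar v\|^2+\int g^2(\bar u-1)\,d\lambda\le CL^D\epsilon$.

*Proof.* For $t\ge1$ put
$$\beta_t=\mu_t-\mu_{t+1}=(u_t-1)\mu_{t+1},\qquad e_t=L^{-1/2}\big(\|v_t\|^2+\|v_{t+1}\|^2\big)+L^D\epsilon.$$
By (9), $u_t-1=K\nu_t+O(\epsilon)$ on $\Sigma$. For $t'\in\{t,t+1\}$, formulas (15), (16) and Lemma 5 give
$$\int g^2(u_t-1)\,d\nu_{t'}=\big\langle v_t,\,g^{-1}V(g^2\nu_{t'})\big\rangle+O(L^D\epsilon)=\langle v_t,v_{t'}\rangle+O(e_t). \tag{20}$$
Here we used $L^{-n}\|v_t\|\le L^{-1/2}\|v_t\|^2+L^{-n}$ and $L^{-n}\le\epsilon$.

Apply Lemma 1(b) to $\mu_{t+1}$ with $\phi=g(u_t-1)$. Since $\phi\mu_{t+1}=g\beta_t$, it says
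$$\|V(g\beta_t)\|^2\le\int g^2(u_t-1)\,d\beta_t.$$
Recall that $\beta_t=\nu_t-\nu_{t+1}$. By Lemma 5, the left side is at least $\|v_t-v_{t+1}\|^2-Ce_t$. By (20), the right side is at most $\langle v_t,v_t-v_{t+1}\rangle+Ce_t$. Expanding the square yields
$$\|v_{t+1}\|^2\le\langle v_t,v_{t+1}\rangle+Ce_t.$$
Use (20) once more, with $t'=t+1$, and the identity $(u_t-1)\mu_{t+1}=\beta_t$:
$$\|v_{t+1}\|^2+\int g^2(u_t-1)\,d\lambda\le\int g^2d\mu_t-\int g^2d\mu_{t+1}+Ce_t.$$

Sum over $1\le t\le T$. The integrals on the right telescope. By tameness, $\int g^2d\mu_1$ and $\|v_1\|^2$ are $O(L^D)$. For large $L$, the terms carrying $L^{-1/2}$ are absorbed on the left. We obtain
$$\frac1{2T}\sum_{t=1}^{T+1}\|v_t\|^2+\int g^2(\bar u-1)\,d\lambda\le CL^D\Big(\frac1T+\epsilon\Big).$$
Finally, $1/T\le2\tau\le2\epsilon$ and $\|\bar v\|^2\le\frac1T\sum_{t=1}^T\|v_t\|^2$. ∎

**Lemma 4.** *For every $s\ge1$,*
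$$\int_{|\xi|\ge s}|\xi||\hat F(\xi)|\,d\xi\le CL^{4D}\big(L^{-n}+e^{-s^2/10}\big). \tag{21}$$
*Moreover, $\|F\|_{L^1}\le2\int F+CL^{6D}\epsilon$.*

*Proof.* Call a function $b$ on $\mathbb R^d$ *slow* if it is supported in $\{|p|\le R\}$ and $|\partial^\alpha b|\le CL^{-|\alpha|}$ for $|\alpha|\le n$. Integration by parts gives
$$|\hat b(\xi)|\le CR^d(1+L|\xi|)^{-n}.$$
By (17) and the chain rule, $a$ is slow. So is $b_{z'}(p)=a(p)e^{-|\Psi(p)-z'|^2/2}$, uniformly in $z'$.

We have $|\Gamma(p)|\le2R$ for $|p|\le R$. Hence the points of $X$ outside $B(0,3R)$ contribute to $F$ a function whose derivatives up to order $n$ are $O(e^{-R^2/4})$. This function is slow as well. Therefore
$$F(p)=b(p)+\int_{B(0,3R)}b_{z'}(p)\,e^{-|p-p'|^2/2}\,d\bar\mu(p',z')$$
with $b$ slow, and $\bar\mu(B(0,3R))\le CR^D$. The Fourier transform of each integrand is at most
$$C\int|\hat b_{z'}(\xi-\xi')|\,e^{-|\xi'|^2/2}\,d\xi'$$
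in absolute value. Splitting this integral at $|\xi'|=|\xi|/2$ gives
$$|\hat F(\xi)|\le CR^{d+D}\big((L|\xi|)^{-n}+e^{-|\xi|^2/9}\big).$$
Since $n>d+1$ and $R^{d+D}\le L^{4D}$, this proves (21).

Let $\varphi_\Lambda(p)=\Lambda^d\varphi(\Lambda p)$. By (21) with $s=\Lambda$,
$$\|F-F*\varphi_\Lambda\|_\infty\le CL^{4D}\epsilon.$$
Let $\Theta(p)=\sup_{|q|\le h}|\varphi_\Lambda(p+q)-\varphi_\Lambda(p)|$. Since $\Lambda h=c_0$, (11) gives $\int\Theta\le\frac14$.

For $|p|\le R$, some point of $X$ lies within distance $h$ of $\Gamma(p)$. It has the form $\Gamma(q)$ with $|q-p|\le h$. By Lemma 1(c) and $0\le a\le C$, we have $F(q)\ge-C\tau$. The negative part of $F$ thus satisfies
$$F^-(p)\le C\tau+|F(q)-F(p)|\le(|F|*\Theta)(p)+CL^{4D}\epsilon.$$
Integrating over $|p|\le R$ gives $\int F^-\le\frac14\|F\|_{L^1}+CL^{6D}\epsilon$. The claim follows from $\|F\|_{L^1}=\int F+2\int F^-$. ∎

**Lemma 5.** *Let $\nu$ be tame and $v=gV\nu$. For $s=1,2$,*
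$$\|g^{1-s}V(g^s\nu)-v\|\le C\big(L^{-1/2}\|v\|+L^{-n}\big).$$

*Proof.* For $s\in\{-1,1,2\}$ we have
$$|\partial^\alpha g^s|\le C_\alpha L^{-|\alpha|}g^s,\qquad g^s(y)\le C(1+|x-y|)^{4n}g^s(x).$$
Let $m=2n+D$. In $V(g^s\nu)(x)=\int G(x-y)g^s(y)\,d\nu(y)$, expand $g^s$ about $x$ to degree $m-1$. The remainder contributes $O(L^{-m}g^s(x))$ by tameness. Each function $(y-x)^\alpha G(x-y)$ is a linear combination of derivatives of $G$ of order at most $|\alpha|$. Hence
$$|g^{1-s}V(g^s\nu)-v|\le C\sum_{l=1}^{m-1}L^{-l}\sum_{|\beta|\le l}g\,|\partial^\beta V\nu|+CL^{-m}g.$$
Since $V\nu=v/g$, the inner sum has $L^2$ norm at most $C\|v\|_{H^l}$. Tameness gives $\|v\|_{H^m}\le C\|g\|\le CL^{D/2}$. Splitting frequencies at $1+|\xi|^2=L$, we get
$$L^{-l}\|v\|_{H^l}\le L^{-l/2}\|v\|+L^{-(l+m)/2}\|v\|_{H^m}\le L^{-1/2}\|v\|+CL^{-n}.$$
Finally, $L^{-m}\|g\|\le CL^{-n}$. ∎

**Proof of Corollary 1.** For smooth $f$, part 1 follows from (3), the bound $\rho=1+O(\sigma^2)$ and Lemma 2. The operators $\mathcal E_X^T$ and $\mathcal E_S$ are uniformly bounded in the supremum norm, the former by Lemma 1(a). The statement therefore extends to $C(S)$ by density.

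In parts 2 and 3 we have $e^{-c\sigma^2/\delta^2}\le\delta^4$, and eventually $\delta\le\sigma$. For part 2, choose $\gamma$ with $\gamma(1+a)>1$. Then $\eta=o(\sigma)$, and (5) applies. For part 3, take $\gamma=\frac45$. Then $\eta\le2\delta^4$, so the right sides of (4) and (5) are $O(\sigma^2\|f\|_{C^3})$. ∎

### A.3 Lower bounds on the sphere

**Proof of Theorem 2.** Here inner products and $L^2$ norms refer to the uniform probability measure on $S$. Put $s=\sigma^{-2}$, $u=\mathcal E[\mathbf 1]$ and $W=\sum_iw_i$.

*Eigenvalues.* On the sphere the kernel equals $e^{-s}e^{s\,x\cdot y}$. By the Funk–Hecke formula, its eigenvalue on harmonics of degree $\ell$ is $\lambda_\ell=e^{-s}\mathsf i_\ell(s)$, where $\mathsf i_\ell$ is the modified spherical Bessel function. These eigenvalues are positive and decrease in $\ell$, and they satisfy $\lambda_{\ell-1}-\lambda_{\ell+1}=(2\ell+1)\sigma^2\lambda_\ell$ [17]. Thus $\lambda_{\ell-1}/\lambda_\ell\le1+(2\ell+1)\sigma^2$, and
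$$1\le q_\ell:=\lambda_0/\lambda_\ell\le e^{2\sigma^2\ell(\ell+1)}.$$
The explicit formulas for $\mathsf i_0$ and $\mathsf i_1$ give
$$1-\frac{\lambda_1}{\lambda_0}=\beta\sigma^2,\qquad\beta=1-\frac{2s}{e^{2s}-1}\in(0,1).$$

*A test polynomial.* Let $m$ be the least nonnegative integer with $(m+1)^2\ge2I$. The spherical polynomials of degree at most $m$ that vanish on $X$ form a space of dimension at least $(m+1)^2/2$. Let $P$ be the average of the squares of an orthonormal basis of this space. Then $P$ vanishes on $X$, has degree at most $2m$, and has mean one. The addition theorem gives $0\le P\le2$, so $\|P\|_2\le\sqrt2$.

For $\ell\le2m$ we have $\ell(\ell+1)\le6m^2\le12I$, and hence $q_\ell\le e^{24I\sigma^2}$. Let $P_\ell$ be the component of $P$ of degree $\ell$. Since $\langle u,P_\ell\rangle=\lambda_\ell\sum_iw_iP_\ell(x_i)$,
$$\sum_\ell q_\ell\langle u,P_\ell\rangle=\lambda_0\sum_iw_iP(x_i)=0. \tag{22}$$

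*Proof of (6).* By (22),
$$1=\Big|\sum_\ell q_\ell\langle u-1,P_\ell\rangle\Big|\le\sqrt2\,e^{24I\sigma^2}\|u-1\|_2.$$

*Proof of (7).* Here $\mathbf H=-x$. We may assume $|\nabla u+x|\le\frac14$ on $S$, since otherwise (7) holds. For $x,y\in S$,
$$x\cdot\nabla_x\Phi_\sigma(|x-y|)=s(x\cdot y-1)\,\Phi_\sigma(|x-y|).$$
The mean of $x\cdot\nabla u$ is therefore $s(\lambda_1-\lambda_0)W=-\beta\langle u,1\rangle$. It is at most $-\frac34$, so $\langle u,1\rangle\ge\frac34$. The Poincaré inequality $\|u-\langle u,1\rangle\|_2\le\|\nabla_Su\|_2/\sqrt2$ then gives
$$\langle u,P\rangle\ge\tfrac34-\|\nabla_Su\|_2\ge\tfrac12.$$
Since $e^t-1\le\sqrt t\,e^t$ for $t\ge0$, we have $q_\ell-1\le\sigma\sqrt{2\ell(\ell+1)}\,e^{24I\sigma^2}$ for $\ell\le2m$. By (22) and Cauchy–Schwarz,
$$\tfrac12\le\langle u,P\rangle=-\sum_\ell(q_\ell-1)\langle u,P_\ell\rangle\le2\sigma e^{24I\sigma^2}\|\nabla_Su\|_2.$$
This proves (7), because $|\nabla_Su|\le|\nabla u-\mathbf H|$.

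*Proof of (8).* Let $b$ be the left side of (8). We have $\langle u,1\rangle=\lambda_0W$ and $\sum_{l=1}^3\langle\mathcal E[x^l],x^l\rangle=\lambda_1W$. Hence $|\lambda_0W-1|\le b$ and $|\lambda_1W-1|\le\sqrt3\,b$. It follows that
$$(1-b)\beta\sigma^2\le(\lambda_0-\lambda_1)W\le3b.$$
As $\beta\sigma^2\le1$, we get $b\ge\beta\sigma^2/4$. This gives (8), since $\beta\to1$ as $\sigma\to0$ and $\beta\sigma^2\to1$ as $\sigma\to\infty$.

Finally, if $\sigma^2<\log I/(100I)$, then $\sigma^{-1}e^{-24I\sigma^2}\ge10\,I^{0.26}/\sqrt{\log I}\ge1$, so the error in (7) is at least $\frac14$. Otherwise (8) gives an error of order at least $\log I/I$. ∎

### A.4 The PCNN weights

**Proof of Theorem 3.** Fix $x$ and a multi-index $\alpha$ with $|\alpha|=j$, and put
$$\phi(y)=(2\pi\sigma^2)^{-d/2}\sigma^jf(y)\,\partial_x^\alpha\Phi_\sigma(|x-y|).$$
For small $\sigma_0$, the geodesic distance $d_S(\cdot,X)$ is at most $2\delta$, which is below the injectivity radius. Within distance $2\delta$ of $y$, the Hessian of $\phi$ on $S$ is bounded by $C\|f\|_{C^2}\sigma^{-d-2}e^{-|x-y|^2/8\sigma^2}$. This bound has integral $O(\sigma^{-2}\|f\|_{C^2})$ over $S$.

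The function $Q=\frac12d_S(\cdot,X)^2$ is Lipschitz, and $\exp_y^{-1}(x_i)=-\nabla_SQ(y)$ for almost every $y\in\Omega_i$. Taylor's formula along geodesics gives
$$\sum_i\operatorname{vol}(\Omega_i)\phi(x_i)-\int_S\phi\,da=-\int_S\nabla_S\phi\cdot\nabla_SQ\,da+O\Big(\frac{\delta^2}{\sigma^2}\|f\|_{C^2}\Big).$$
The first term on the right equals $\int_SQ\,\Delta_S\phi\,da$. Since $0\le Q\le2\delta^2$, the upper bound follows.

For the example, let $S$ meet the cube $[-3,3]^3$ exactly in the square $[-3,3]^2\times\{0\}$, and let $x_0=0$. Choose a $\delta$-net that agrees in $[-2,2]^2$ with the grid $Y\times\delta\mathbb Z$, where
$$Y=\{l\delta:l\le0\}\cup\{l\delta/2:l\ge0\},\qquad l\in\mathbb Z.$$
Within distance $\frac32$ of the origin, the Voronoi areas are products of trapezoidal weights. Up to an error $O(e^{-1/\sigma^2})$, the derivative $\partial_1\mathcal E_X^{\rm Vor}[\mathbf 1](0)$ is therefore $(2\pi\sigma^2)^{-1}$ times a product of two trapezoidal sums.

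The first is the sum on $Y$ of the odd function $p\,\sigma^{-2}e^{-p^2/2\sigma^2}$. The Euler–Maclaurin formula on each half-line evaluates it as
$$\Big(\frac{\delta^2}{12}-\frac{\delta^2}{48}\Big)\frac1{\sigma^2}+O\Big(\frac{\delta^4}{\sigma^4}\Big)=\frac{\delta^2}{16\sigma^2}+O\Big(\frac{\delta^4}{\sigma^4}\Big).$$
The second is the sum on $\delta\mathbb Z$ of $e^{-p^2/2\sigma^2}$, which is $\sqrt{2\pi}\,\sigma(1+O(\delta^2/\sigma^2))$. Multiplying gives the stated formula. ∎

**Proof of Proposition 2.** Rescale as in A.2. Choose a constant $B$ so large that every $B$-separated set $Y\subset\mathbb R^D$ satisfies
$$\sum_{y\in Y,\ |y-x|\ge B/2}k(x,y)\le\tfrac18\qquad\text{for all }x.$$
Let $Y$ be a maximal $B$-separated subset of $\Sigma$, and let $Z$ be a maximal $h$-separated subset. Then $Z$ is an $h$-net, and $\sum_{z\in Z}k(x,z)\le N_0:=Ch^{-d}$ for all $x$. Put $b=2e^{B^2/2}$ and $m=\lceil8N_0b^T\rceil$. For the moment allow repeated points, and let $X$ consist of $Z$ together with $m$ copies of each point of $Y$. The bounds on $I$ and $N$ are immediate.

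Starting from $w^0_i=1/m$ does not change $w^t$ for $t\ge1$. We claim that, for $0\le t\le T$, the copies of each $y\in Y$ have total weight $a_t(y)\in[\frac12,1]$, and each point of $Z$ has weight at most $b^t/m$. This holds for $t=0$.

Suppose it holds at step $t$. Then $Z$ contributes at most $\frac18$ to $u_t$ everywhere, so $a_t(y)\le u_t(y)\le a_t(y)+\frac14$. Hence $a_{t+1}(y)=a_t(y)/u_t(y)\in[\frac12,1]$. Every point of $\Sigma$ is within distance $B$ of $Y$, so $u_t\ge\frac12e^{-B^2/2}=1/b$ on $\Sigma$. The weights on $Z$ therefore grow by a factor of at most $b$, which proves the claim.

For small $\sigma_0$, some $x\in\Sigma$ is at distance exactly $B/2$ from a point of $Y$. It is then at distance at least $B/2$ from all of $Y$. Thus $u_t(x)\le\frac14$ for every $t\le T$, and $\bar u(x)\le\frac14$. The weights (2) depend continuously on the points. Moving the copies slightly along $\Sigma$ makes all points distinct and keeps $\bar u(x)<\frac12$. ∎
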